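\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\nmax}{n_{\rm max}}

\title{Local simplifications of Gaussian random fields\\ from a single count}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bjorkmo and Marsh showed that, for a Gaussian random field with a Gaussian covariance function, the Taylor coefficients of any one order become independent once the lower orders are known. They also found the conditional means and covariances of all the remaining coefficients. We give a short, self-contained proof of their full result, in any dimension and to any order. Each covariance is a sum over pairings of two lists of indices. Cutting every pairing between the two lists gives a triangular factorisation of the covariance matrix, from which all the conditional distributions can be read off at once. No Schur complements, orthogonal polynomials or series representations of the field are needed.
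\end{abstract}

\section{Introduction}

A Gaussian random field (GRF) $f:\mathbb{R}^d\to\mathbb{R}$ is determined by its mean and its covariance function. A common choice is a constant mean $\bar f$ together with
\begin{equation}
\big\langle (f(\vx)-\bar f)(f(\vy)-\bar f)\big\rangle=h^2\exp\left(-\frac{(\vx-\vy)^2}{2\ell^2}\right)\,.
\label{eq:cov}
\end{equation}
The Taylor coefficients of such a field at a point are correlated, and for large $d$ their covariance matrix is too big to invert numerically. Bjorkmo and Marsh \cite{BM} proved that the inversion can be avoided: given the lower orders, the coefficients of the next order are independent, with explicit means and variances. This is the basis of their study of inflation with many fields \cite{Manyfield}. Their proof is an induction on the order, with a Schur complement evaluated at each step. It identifies the entire conditional covariance matrix as a restricted sum over pairings of indices.

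Two other routes to results of this kind are known. The first treats the covariance matrix as the moment matrix of the spectral measure. In this way Barthelm\'e et al.\ \cite[\S8.3.5]{Flat} obtain the diagonal form for covariance functions of product type, from a theorem on inverse moment matrices \cite{HLP}. For $d=1$, explicit Cholesky factors appear in \cite{XuStein,Hu}. The second route, and the shortest we know of, starts from the Bargmann--Fock representation of $f$ as a Gaussian envelope times a power series with independent coefficients (see e.g.\ \cite{BG}). Conditioning such power series on derivatives at a point, and the relation to \eqref{eq:cov}, are discussed by Karvonen et al.\ \cite{Taylor}.

In this paper, we show that none of this machinery is needed. The theorem of \cite{BM} is a statement about restricted sums over pairings, so any proof of it has to evaluate those sums. Our point is that this evaluation, which takes three sentences, already implies the theorem.

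The ingredients have a history. Sorting pairings by how many pairs join the two lists is the idea behind the inductive step of \cite{BM}, and is familiar from Wick ordering \cite{Janson}. Factorising a moment matrix by cutting combinatorial objects in two is classical for lattice paths (see \cite{Viennot} and \cite[Proposition 2.2]{Sokal}). We claim no novelty for the factorisation itself. Our contribution is the reduction of the whole theorem to one such cut.

In \S\ref{sec:method} we work through an example, give the general proof, and compare it with the earlier routes. In \S\ref{sec:apps} we record closed formulae for the two applications considered in \cite{BM}. Conclusions follow in \S\ref{sec:concl}.

\section{A direct method for conditioning the Taylor coefficients}
\label{sec:method}

By shifting and rescaling $f$ and $\vx$, we may take $\bar f=0$ and $h=\ell=1$, and expand around the origin. For a multi-index $\alpha=(\alpha_1,\ldots,\alpha_d)$ we write
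\begin{equation}
f_\alpha=\partial^\alpha f(0)\,,\qquad |\alpha|=\sum_a\alpha_a\,,\qquad \alpha!=\prod_a\alpha_a!\,.
\end{equation}
We keep the coefficients with $|\alpha|\le\nmax$, where $\nmax$ is arbitrary. The starting point is the standard fact (see e.g.\ \cite{AT}) that the derivatives of a GRF with a smooth covariance function are jointly normal, and that differentiation commutes with taking expectations. The $f_\alpha$ therefore have mean zero and covariances
\begin{equation}
\Sigma_{\alpha\beta}=\partial_{\vx}^\alpha\,\partial_{\vy}^\beta\, e^{Q}\Big|_{\vx=\vy=0}\,,\qquad Q=-\tfrac12(\vx-\vy)^2\,.
\label{eq:start}
\end{equation}

We think of $\alpha$ as a list of $|\alpha|$ distinguishable \emph{indices}, of which $\alpha_a$ have the value $a$. Only indices of equal value may form a \emph{pair}. A \emph{pairing} of $(\alpha,\beta)$ divides all the indices of the two lists into pairs. A pair is \emph{crossing} if it has one index in each list, and \emph{internal} otherwise. The \emph{weight} of a collection of pairs is the product of a factor $-1$ for each internal pair. Then
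\begin{equation}
\Sigma_{\alpha\beta}=\text{total weight of all pairings of }(\alpha,\beta)\,.
\label{eq:wick}
\end{equation}
This is Wick's rule, and it follows from the product rule. Each derivative in \eqref{eq:start} either brings down a linear factor $\partial Q$ from the exponent, or turns an earlier such factor into a constant. Linear factors vanish at the origin, so the surviving terms are those in which all the derivatives act in pairs. An internal pair gives $\partial_{x_a}\partial_{x_b}Q=\partial_{y_a}\partial_{y_b}Q=-\delta_{ab}$, and a crossing pair gives $\partial_{x_a}\partial_{y_b}Q=\delta_{ab}$.

\subsection{Motivational example}

Let $d=1$ and consider the fourth derivative $f_4$. Its variance is $105$, the number of pairings of two lists of four indices. Sorted by whether they have zero, two or four crossing pairs, these number
\begin{equation}
105=3\cdot 0!\cdot 3+6\cdot 2!\cdot 6+1\cdot 4!\cdot 1\,.
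\label{eq:105}
\end{equation}
In each term, the outer factors count the choices of internal pairs in the two lists, and the factorial counts the ways to join what is left. Doing the same for all covariances of $f_0$, $f_2$ and $f_4$ gives
\begin{equation}
\begin{pmatrix}1&-1&3\\-1&3&-15\\3&-15&105\end{pmatrix}
=\begin{pmatrix}1&0&0\\-1&1&0\\3&-6&1\end{pmatrix}
\begin{pmatrix}0!&0&0\\0&2!&0\\0&0&4!\end{pmatrix}
\begin{pmatrix}1&-1&3\\0&1&-6\\0&0&1\end{pmatrix}.
\end{equation}
Hence $f_0=g_0$, $f_2=-g_0+g_2$ and $f_4=3g_0-6g_2+g_4$, with independent $g_n\sim N(0,n!)$. Fixing $f_0$ freezes $g_0$ and removes the first term of \eqref{eq:105}, leaving $96$. Fixing $f_2$ as well removes the second term, leaving $24$.

\subsection{All orders proof}
\label{sec:proof}

\subsubsection*{Additional notation and statement}

Let $C^{(n)}_{\alpha\beta}$ be the total weight of the pairings of $(\alpha,\beta)$ that have at least $n$ crossing pairs, so that $C^{(0)}=\Sigma$. A \emph{partial pairing} of $\alpha$ is a possibly empty collection of disjoint internal pairs in the list $\alpha$. Its \emph{remainder} is the multi-index formed by the unpaired indices. We set
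\begin{equation}
E_{\alpha\gamma}=\text{total weight of the partial pairings of $\alpha$ with remainder $\gamma$}\,.
\end{equation}

\medskip
\noindent\textbf{Theorem} (Bjorkmo and Marsh \cite{BM})\textbf{.} \emph{Let $d\ge1$ and $0\le n\le\nmax$. Given all $f_\gamma$ with $|\gamma|<n$, the remaining coefficients are jointly normal, and:}
\begin{enumerate}
\item[\it i)] \emph{Their covariance matrix is $C^{(n)}$.}
\item[\it ii)] \emph{Those of order $n$ are independent, with variances $\alpha!$.}
\item[\it iii)] \emph{Their means $\mu^{(n)}_\alpha$ are determined by $\mu^{(0)}_\alpha=0$ and}
\begin{equation}
\mu^{(n+1)}_\alpha=\mu^{(n)}_\alpha+\sum_{|\gamma|=n}E_{\alpha\gamma}\big(f_\gamma-\mu^{(n)}_\gamma\big)\,,\qquad |\alpha|>n\,,
\label{eq:shift}
\end{equation}
\emph{and the shift matrix in this sum satisfies $E_{\alpha\gamma}=C^{(n)}_{\alpha\gamma}/\gamma!$.}
\end{enumerate}
\emph{For the coefficients of even (odd) order, the same conclusions hold if only the lower even (odd) orders are given.}

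\subsubsection*{Cutting the pairings}

A pairing of $(\alpha,\beta)$ is the same thing as a partial pairing of $\alpha$, a partial pairing of $\beta$, and a value-preserving bijection between the two sets of unpaired indices. Such bijections exist only if the two remainders are the same multi-index $\gamma$, and then there are $\gamma!$ of them. The weights multiply and there are $|\gamma|$ crossing pairs, so
\begin{equation}
C^{(n)}_{\alpha\beta}=\sum_{|\gamma|\ge n}E_{\alpha\gamma}\;\gamma!\;E_{\beta\gamma}\,.
\label{eq:cut}
\end{equation}

\subsubsection*{The covariances}

For $n=0$, equation \eqref{eq:cut} reads $\Sigma=EDE^{\rm T}$, with $D={\rm diag}(\gamma!)$. A non-empty partial pairing shortens the list, so $E_{\alpha\gamma}=\delta_{\alpha\gamma}$ whenever $|\gamma|\ge|\alpha|$. Thus $E$ is triangular with unit diagonal, and we can define variables $g_\gamma$ by
\begin{equation}
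f_\alpha=\sum_\gamma E_{\alpha\gamma}\,g_\gamma=g_\alpha+\sum_{|\gamma|<|\alpha|}E_{\alpha\gamma}\,g_\gamma\,.
\label{eq:fg}
\end{equation}
They are jointly normal with mean zero and covariance matrix $E^{-1}\Sigma\,(E^{-1})^{\rm T}=D$, and hence independent.

By triangularity, fixing the $f_\gamma$ with $|\gamma|<n$ is the same as fixing the $g_\gamma$ with $|\gamma|<n$. In the decomposition
\begin{equation}
f_\alpha=\sum_{|\gamma|<n}E_{\alpha\gamma}\,g_\gamma+\sum_{|\gamma|\ge n}E_{\alpha\gamma}\,g_\gamma\,,
\label{eq:split}
\end{equation}
the first sum is then a known number. The second sum is independent of what has been fixed, and is normal with mean zero and covariances given by \eqref{eq:cut}. This proves {\it i)}. For $|\alpha|=n$ the second sum is just $g_\alpha$, which proves {\it ii)}.

\subsubsection*{The expectation values}

The first sum in \eqref{eq:split} is $\mu^{(n)}_\alpha$. Passing from $n$ to $n+1$ adds to it the terms $E_{\alpha\gamma}g_\gamma$ with $|\gamma|=n$, and for these we have just seen that $g_\gamma=f_\gamma-\mu^{(n)}_\gamma$. This is \eqref{eq:shift}. For $|\beta|=n$, only $\gamma=\beta$ contributes to \eqref{eq:cut}, so $C^{(n)}_{\alpha\beta}=E_{\alpha\beta}\,\beta!$. This proves {\it iii)}.

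Finally, an odd number of indices admits no pairing. The even and odd orders are therefore independent by \eqref{eq:wick}, and fixing coefficients of one parity does not affect those of the other. \hfill$\square$

\subsection{Summary}

Parts {\it i)}, {\it ii)} and {\it iii)} are equations (2.37), (2.38) and (2.39)--(2.40) of \cite{BM}, where $\alpha!$ is written ${\rm Comb}(\alpha)$. That paper labels the orders of one parity as $n_1<n_2<\ldots$, and defines $C^k$ by deleting the pairings with $n_1,\ldots,n_k$ crossing pairs. The number of crossing pairs has the same parity as $|\alpha|$, so this $C^k$ is our $C^{(n_{k+1})}$. Since \eqref{eq:cut} treats all orders at once, the induction of \cite{BM} and its conversions between ordered and unordered index sums are no longer needed.

For comparison, a proof of the same theorem by the Bargmann--Fock route has five steps:
\begin{enumerate}
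\item Factorise the covariance function as $e^{-\vx^2/2}\,e^{\vx\cdot\vy}\,e^{-\vy^2/2}$.
\item Show that the Taylor coefficients of $e^{\vx^2/2}f(\vx)$ are independent.
\item Apply Leibniz's rule to reach a triangular system of the form \eqref{eq:fg}.
\item Condition this system on the lower orders.
\item Identify the resulting covariances with sums over pairings, that is, establish \eqref{eq:wick} and \eqref{eq:cut}.
\end{enumerate}
If only the diagonal form and the means are wanted, steps 1--4 suffice and are themselves short. The full theorem also needs step 5. The proof above shows that step 5 makes steps 1--3 redundant, and it consists of steps 4 and 5 alone. The same saving applies to the spectral route, where steps 1--3 are replaced by the spectral representation and the orthogonality of the Hermite polynomials.

\section{Applications}
\label{sec:apps}

The proof did not use the values of the entries of $E$, but they are easy to find. They vanish unless $\alpha=\gamma+2\kappa$ for some multi-index $\kappa$. In that case, for each value $a$, there are $\binom{\alpha_a}{\gamma_a}$ choices of unpaired indices and $(2\kappa_a)!/(2^{\kappa_a}\kappa_a!)$ ways to pair the rest. Hence
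\begin{equation}
E_{\alpha\gamma}=\left(-\tfrac12\right)^{|\kappa|}\frac{\alpha!}{\gamma!\,\kappa!}\,,\qquad \alpha=\gamma+2\kappa\,.
\label{eq:E}
\end{equation}

\subsection{Random landscapes with prescribed local data}

By \eqref{eq:E}, the system \eqref{eq:fg} says that, up to order $\nmax$,
\begin{equation}
\sum_\alpha f_\alpha\frac{\vx^\alpha}{\alpha!}=e^{-\vx^2/2}\sum_\gamma g_\gamma\frac{\vx^\gamma}{\gamma!}\,.
\end{equation}
The Bargmann--Fock representation thus appears, order by order, as a consequence of the count. Multiplying by $e^{\vx^2/2}$ shows that $E$ is inverted by dropping its signs:
\begin{equation}
g_\alpha=\sum_\gamma|E_{\alpha\gamma}|\,f_\gamma\,.
\label{eq:inv}
\end{equation}
For instance, $g_{(2,2)}=f_{(2,2)}+f_{(2,0)}+f_{(0,2)}+f_{(0,0)}$ has variance $4$, in agreement with equation (2.14) of \cite{BM}.

To generate a landscape with a prescribed value, gradient and Hessian at the origin, one computes the $g_\alpha$ with $|\alpha|\le2$ from \eqref{eq:inv}, draws the others independently from $N(0,\alpha!)$, and applies \eqref{eq:fg}.

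\subsection{Model selection}

With the hyperparameters of \eqref{eq:cov} restored, equation \eqref{eq:inv} becomes
\begin{equation}
g_\alpha=\frac1h\sum_\gamma|E_{\alpha\gamma}|\,\ell^{|\gamma|}\big(f_\gamma-\bar f\,\delta_{\gamma0}\big)\,.
\end{equation}
This triangular change of variables has Jacobian $\prod_\alpha(\ell^{|\alpha|}/h)$. The log likelihood of the Taylor coefficients is therefore
\begin{equation}
\ln P=-\frac12\sum_{|\alpha|\le\nmax}\left[\frac{g_\alpha^2}{\alpha!}+\ln\!\big(2\pi\,\alpha!\,h^2\ell^{-2|\alpha|}\big)\right].
\end{equation}
This is the likelihood used in \cite{BM}, with the recursion for the means solved.

\section{Conclusions}
\label{sec:concl}

We have derived the theorem of Bjorkmo and Marsh, including the conditional covariances of all higher orders and the shifts of the means, from the single identity \eqref{eq:cut}. That identity also explains the result. Conditioning on the coefficients of order $m$ removes exactly the pairings with $m$ crossing pairs. Once all orders below $n$ have been fixed, two lists of $n$ indices can only be joined index by index, and this requires them to be equal.

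The argument relies on the logarithm of the covariance function being quadratic, since this is what restricts \eqref{eq:wick} to pairs. It does not cover other covariance functions of product type, for which the diagonal form is obtained in \cite{Flat}.

\end{document}
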